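# Sign-Blind Coordination on Time-Varying Antagonistic Networks by Random Open-Loop Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies discrete-time coordination when the weighted gains must be fixed in advance, with no knowledge of the topology or of which agents are antagonistic. For each number of agents, we prove that one random gain sequence achieves coordination almost surely, for all nonzero scaling parameters, on every network with bounded nonnegative weights and a uniform joint spanning tree. No dwell time is needed. Negative and sign-changing weights are also allowed, provided the averaged Laplacians uniformly have corank one and two non-cancellation conditions hold. The gains use a shared random seed, and the network must not depend on its outcome. No deterministic gain sequence has this property, whatever the dwell time. For mean-square convergence, uniformly over nonnegative networks with given bounds, the critical dwell time is exactly two steps. It is attained by an explicit rule based on private coin tosses.

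## 1. Introduction

Cooperative agents running a linear averaging rule reach agreement whenever the communication graphs jointly contain a spanning tree over windows of bounded length [2, 3, 4]. The rule needs no information on the topology, which may change at every step. Antagonistic interactions are more delicate. Altafini's model [5] and scaled consensus [6] retain the averaging structure by building the correct signs into the protocol. Repelling negative weights destroy that structure, and convergence is then obtained under conditions such as effective resistance bounds [11] or eventual positivity [12].

Zhang [1] separates antagonism from topology. Agent $i$ carries a scaling parameter $\delta_i$, negative when its information is hostile, and multiplies its relative measurement by a weighted gain $\varrho_i$. Suitable gains are obtained there either from the Fisher–Fuller theorem [7], which needs the system matrix, or by matching the sign of $\delta_i$. Switching is treated under invariant subspace and average dwell time conditions. The case of unknown signs is mentioned in [1, Remark 1]. This leads to a basic question: can the gains be chosen once, knowing neither the signs nor the topology, and how much dwell time does that require?

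Unknown signs are usually handled by nonlinear adaptation, following Nussbaum [8]. Continuous-time protocols of this kind cover switching graphs with a jointly strongly connected basis [9] or a joint spanning tree [10]. They concern constant unknown signs and nonnegative edge weights. Here the protocol remains linear and memoryless, and the gains never react to a measurement.

The contributions are threefold.

1. A random gain sequence depending only on the number of agents achieves almost sure coordination on every *admissible* network (Theorem 1). This class, given in Definition 2, contains all bounded nonnegative networks with a uniform joint spanning tree. It also contains signed networks with unstable averages. It imposes no dwell time.
2. Randomness is necessary. Every deterministic gain sequence fails on some nonnegative network with a uniform joint spanning tree and any prescribed dwell time (Theorem 2).
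3. For uniform mean-square convergence on such nonnegative networks, dwell time two is necessary and sufficient (Theorem 3). The rule attaining it is explicit and the same for all agents. With normalized degrees and dwell time four, it also tolerates agents whose signs keep reversing.

Theorem 1 is an existence result, and its gains are correlated across agents. In all positive results the network is independent of the realized gains, and the agents share a clock.

Several ingredients come from earlier work. Periodic gains are known to improve robustness [13], and the second-order effect of paired positive and negative steps is exploited in [14]. We use Lie brackets as in ensemble control [15, 16], a minimax argument in the manner of Yao [18], and the duality between voter models and coalescing walks [19]. The key step turns the network's own fluctuations into a contraction, and is related in spirit to stabilization by noise [17].

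Section 2 formulates the problem. Section 3 constructs gains for randomly sampled networks. Section 4 proves the main results, and Section 5 concludes. Proofs of the technical lemmas are in the appendices.

## 2. Preliminary Notation and Problem Description

### 2.1. Basic Notation

A prime denotes transposition, $e_j$ is a standard basis vector of the appropriate dimension, and $\mathbf 1$ is the all-ones vector. The Euclidean and spectral norms are written $\|\cdot\|$, and $\sigma_{N-1}$ is the second smallest singular value of an $N\times N$ matrix. For an index set $C$, let $\mathbb R^C=\operatorname{span}\{e_i:i\in C\}$ and let $M_{CC}$ be the principal submatrix.

Disagreement is measured by $|z|_*=\min_c\|z-c\mathbf 1\|$. For matrices with $\Phi\mathbf 1=\mathbf 1$, the induced seminorm $|\Phi|_*$ is submultiplicative and satisfies $\big||\Phi|_*-|\Psi|_*\big|\le\|\Phi-\Psi\|$.

### 2.2. Graph Theory

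There are $N\ge2$ agents. At time $k$ the edge $(j,i)$ has a real weight $a_{ij}(k)$, with $a_{ii}(k)=0$. The Laplacian $\mathcal L(k)$ has entries $l_{ii}=\sum_ja_{ij}$ and $l_{ij}=-a_{ij}$ for $j\neq i$.

A network is *jointly rooted* if there are $B$ and $0<\underline a\le\bar a$ such that $|a_{ij}(k)|\le\bar a$ and the following holds. In every interval of $B$ steps, the edges with $|a_{ij}(k)|\ge\underline a$ at some step contain a directed spanning tree.

It has *dwell time* $\tau$ if, for each agent $i$, time splits into intervals of length at least $\tau$ on which the row $(a_{ij}(k))_j$ is constant. These intervals are called *runs*. Different agents may switch at different times. Dwell time one is no restriction.

### 2.3. Problem Formulation

Every agent uses the rule proposed for rooted agents in [1], with the step size absorbed into a time-varying gain:
$$
\xi_i(k+1)=\xi_i(k)+\varrho_i(k)\sum_j a_{ij}(k)\big(\delta_j\xi_j(k)-\delta_i\xi_i(k)\big).\tag{1}
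$$
The constants $\delta_i\ne0$ are unknown. Put $\mathcal D=\operatorname{diag}(\delta_i)$, $\mathbb D(k)=\operatorname{diag}(\varrho_i(k))$ and $z=\mathcal D\xi$. Then
$$
z(k+1)=\big(I-\mathbb D(k)M(k)\big)z(k),\qquad M(k)=\mathcal D\mathcal L(k)=[m_{ij}(k)].\tag{2}
$$

**Definition 1.** *Coordination* is achieved if, for every initial state, all $\delta_i\xi_i(k)$ converge to a common finite limit. A *gain law* is a probability law for the sequence $(\mathbb D(k))_{k\ge0}$. The network may be chosen with knowledge of this law, but not of its realization.

**Definition 2.** For $\kappa\ge1$, let $\mathscr M_\kappa$ be the set of sequences with $M(k)\mathbf 1=0$ and $\|M(k)\|\le\kappa$ such that, for every finite time interval $W$ and all $i,j$,

- (A1) $\ \sigma_{N-1}\big(\sum_{k\in W}M(k)\big)\ge |W|/\kappa-\kappa$;
- (A2) $\ \sum_{k\in W}|m_{ij}(k)|\le\kappa\,\big|\sum_{k\in W}m_{ij}(k)\big|+\kappa$;
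- (A3) $\ \sum_{k\in W}\sum_h m_{ih}(k)^2\le\kappa\sum_{k\in W}m_{ii}(k)^2+\kappa$.

A network is *admissible* if $\mathcal L(\cdot)\in\mathscr M_\kappa$ for some $\kappa$.

Condition (A1) is joint connectivity for signed weights. Condition (A2) says that an entry does not cancel itself over time. Condition (A3) says that the friendly and hostile weights of an agent do not cancel each other. For an admissible network, $\mathcal D\mathcal L(\cdot)$ also belongs to some $\mathscr M_\kappa$. Each $\mathscr M_\kappa$ is invariant under time shifts and compact in the product topology.

**Lemma 1.** *A jointly rooted network with nonnegative weights is admissible.*

*Proof.* Conditions (A2) and (A3) are immediate. An interval with $|W|\ge B$ contains at least $|W|/(2B)$ disjoint windows of length $B$, and there are at most $N^N$ directed spanning trees. Hence the average graph over $W$ has a spanning tree with weights at least $\underline a/(2BN^N)$. Such Laplacians have rank $N-1$ [3] and form a compact set, which gives (A1). ∎

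**Example 1.** Let $\mathcal L_0$ be any signed Laplacian with rank $N-1$ and nonzero diagonal. Let $\mathcal L(k)=\operatorname{diag}(\chi_i(k))\mathcal L_0$, where $|\chi_i(k)|\le1$ and any $B$ consecutive values of $\chi_i$ sum to at least $1$. This network is admissible. Each $\mathcal L(k)$ may have rank one, signs may change at any step, and $\mathcal L_0$ may have eigenvalues in both half planes. ◆

## 3. Basic Properties of Weighted Gains on Sampled Networks

This section treats a network whose matrices are drawn independently from a law that is itself random. Section 4 reduces arbitrary switching to this case.

Fix $\kappa\ge1$. A law $\nu$ on matrices, with mean $\bar M=[\bar m_{ij}]$, is *regular* if:

- $M\mathbf 1=0$ and $\|M\|\le\kappa$ almost surely, and $\operatorname{rank}\bar M=N-1$;
- $\bar m_{ij}=0$ implies $m_{ij}=0$ almost surely;
- $\int\sum_hm_{ih}^2\,d\nu\le\kappa\int m_{ii}^2\,d\nu$ for every $i$.

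In particular, if $\bar m_{ii}=0$ then row $i$ vanishes almost surely.

Let $\nu$ be a random regular law with an arbitrary distribution. Given $\nu$, let $M_1,M_2,\dots$ be independent with law $\nu$, and let $s_1,s_2,\dots$ be independent fair signs. We call $(M_t,s_t)$ a *sample*. We write $\mathbb E_\nu$ for expectation given $\nu$, and call an event determined by $\nu$ a *$\nu$-event*.

### 3.1. Transformations Generated by the Gains

Fix a set $C$ of agents. A *$C$-product* is a finite product of factors $I-D_tM_t$, with distinct indices $t$ in any order. Here $D_t$ is diagonal, has entries in $[-1,1]$, vanishes outside $C$, and depends only on $s_t$. Thus the gains do not depend on $\nu$.

**Definition 3.** A random matrix $\Phi$ is *$C$-attainable* if $\mathbb E_\nu\|\Phi\|^{1/2}$ is essentially bounded and $\mathbb E\|\Phi-\Phi_p\|^{1/2}\to0$ for some $C$-products $\Phi_p$.

Since $\mathbb E\|\cdot\|^{1/2}$ defines a metric, a limit of attainable matrices is attainable if it satisfies the moment bound. Whenever attainable matrices are multiplied, we take copies built on disjoint sets of samples. Such a relabeling leaves functions of $\nu$ unchanged.

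Put $X_i=e_ie_i'\bar M$. Let $\mathfrak g$ be the smallest Lie algebra of bounded matrix functions of $\nu$ that contains $X_i$ for $i\in C$ and is closed under uniformly bounded almost sure limits. All its elements have range in $\mathbb R^C$.

**Lemma 2.** *Products of $C$-attainable matrices are $C$-attainable. So is $e^Y$ for every $Y\in\mathfrak g$.*

The proof is in Appendix 6.1.

Relabel the agents so that $1\in C$. Let $\alpha=\bar m_{11}$, let $\ell_t$ be the first row of $M_t$, and let $\bar\ell$ be the first row of $\bar M$. Random signs allow agent 1 to forget its own state, whatever the sign of $\alpha$.

**Lemma 3.** *There is a $C$-attainable matrix $P=I+e_1v$ such that $Pe_1=0$ where $\alpha\ne0$, and $P=I$ where $\alpha=0$. The row $v$ is an almost sure limit of linear combinations of the $\ell_t$.*

The proof is in Appendix 6.2. Next, the gains can act on a selected set of laws while leaving all others untouched.

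**Lemma 4.** *Let $n=|C|\ge2$. Let $\mathcal E$ be a $\nu$-event of positive probability on which $\alpha>0$ and $\bar M_{CC}$ is nonsingular and irreducible. Then there are a $\nu$-event $\Omega\subset\{\alpha\ne0\}$ with $\mathbb P(\Omega\cap\mathcal E)>0$, and bounded functions $F\in\mathbb R^{N\times n}$ and $R\in\mathbb R^{n\times N}$ of $\nu$ vanishing off $\Omega$, such that on $\Omega$*
$$
RF=I,\qquad F\mathbb R^n=\mathbb R^C,\qquad Fe_1=e_1,\qquad e_1'R=\bar\ell/\alpha.\tag{3}
$$
*Moreover, for every real $n\times n$ matrix $g$ with $\det g=1$, the following matrix is $C$-attainable:*
$$
[g]=\begin{cases}I+F(g-I)R&\text{on }\Omega_+=\Omega\cap\{\alpha>0\},\\ I+F\big((g^{-1})'-I\big)R&\text{on }\Omega_-=\Omega\cap\{\alpha<0\},\\ I&\text{off }\Omega.\end{cases}
$$

The proof is in Appendix 6.3.

### 3.2. Existence of Weighted Gain

The matrices $[g]$ preserve volume, and a direction that they shrink for one sign of $\alpha$ is stretched for the other. The matrix $P$ removes one direction but injects noise through $v$. The next result shows how to remove a whole block.

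**Proposition 1.** *Let $\mathcal E$ be a $\nu$-event of positive probability on which $\bar M_{CC}$ is nonsingular and irreducible. Then there are a $C$-attainable $\Psi$ and a $\nu$-event $\mathcal E^*\subset\mathcal E$ of positive probability such that $\Psi\mathbb R^C=0$ almost surely on $\mathcal E^*$.*

*Proof.* Regularity gives $\alpha\ne0$ on $\mathcal E$. If $|C|=1$, take $\Psi=P$. Otherwise we may assume $\alpha>0$ on $\mathcal E$, after shrinking $\mathcal E$ and, if necessary, changing the signs of all $M_t$ and all gains.

Apply Lemma 4. For the first row $\ell$ of a sample, put
$$
\eta_b=1_{\Omega_+}\,\ell Fe_b,\qquad 2\le b\le n.
$$
These variables are bounded, and $\mathbb E_\nu\eta_b=0$ by (3).

**Case 1:** all $\eta_b$ vanish almost surely on $\mathcal E\cap\Omega$. On this event $vFe_b=0$ for $b\ge2$, so $PF=F(I-e_1e_1')$. Let $g$ be a signed cyclic permutation matrix of determinant one, and let $\Psi$ be the product of $n$ copies of $P[g]$. On $\mathcal E\cap\Omega$,
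$$
\Psi F=F\big((I-e_1e_1')g\big)^n=0.
$$

**Case 2:** for some $b$, the $\nu$-event $\Omega^*=\{\mathbb E_\nu\eta_b^2>0\}$ meets $\mathcal E$ with positive probability. Write $\eta=\eta_b$.

We first isolate this fluctuation. Let $h$ be diagonal with $h_{11}=\lambda^{-1}$, $h_{bb}=\lambda$ and all other diagonal entries $1$. For real $\sigma$ and large $\lambda$, the matrix
$$
[h^{-1}]\big(I+\sigma\lambda^{-2}e_1\ell\big)[h]=I+\sigma\lambda^{-2}\big([h^{-1}]e_1\big)\big(\ell[h]\big)
$$
is attainable. On $\Omega_+$ we have $[h^{-1}]e_1=\lambda e_1$ and $\lambda^{-1}[h]\to Fe_be_b'R$. Elsewhere $\|[h^{-1}]e_1\|\le1$ and $\|[h]\|=O(\lambda)$. As $\lambda\to\infty$, the matrix therefore converges uniformly to $I+\sigma\eta Fe_1e_b'R$.

Every nilpotent matrix of rank one is a real multiple of some $ge_1e_b'g^{-1}$ with $\det g=1$. Conjugating by $[g]$ shows that
$$
I+\eta FZR\quad\text{is attainable for every nilpotent $Z$ of rank one.}\tag{4}
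$$

We next make this noise multiplicative. Fix $\sigma>0$ with $|\sigma\eta|\le1/2$. For $2\le j\le n$, take
$$
Z=\sigma(e_j+\lambda e_1)(e_j-\lambda^{-1}e_1)'
$$
in (4) and multiply on the left by $P$. Since $PFe_1=0$, the term $\lambda e_1$ disappears. Letting $\lambda\to\infty$ shows that $PS_j$ is attainable, where
$$
S_j=I+\sigma\eta Fe_je_j'R.
$$

Now $S_je_1=e_1$, so Lemma 3 gives $PS_j\tilde P=PS_j$ for any other copy $\tilde P$ of $P$. In a product of matrices $PS_j$, all copies of $P$ except the leftmost can thus be deleted. Using $p$ factors for each $j$, we find that
$$
P\Big(I+\sum_{j=2}^n(\pi_j-1)Fe_je_j'R\Big)\tag{5}
$$
is attainable. Here $\pi_j$ is a product of $p$ copies of $1+\sigma\eta$. Given $\nu$, these copies are independent of one another and of $P$.

Off $\Omega^*$ we have $\pi_j=1$. On $\Omega^*$, strict concavity gives $\mathbb E_\nu\sqrt{1+\sigma\eta}<1$, so $\mathbb E_\nu\pi_j^{1/2}$ decreases to zero as $p\to\infty$. By dominated convergence, (5) converges in the metric of Definition 3 to
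$$
\Psi=P\big(I-1_{\Omega^*}F(I-e_1e_1')R\big).
$$
This matrix satisfies the moment bound, and $\Psi F=PFe_1e_1'=0$ on $\Omega^*$. ∎

**Proposition 2.** *There are deterministic diagonal matrices $D_1,\dots,D_T$ with entries in $[-1,1]$, and $\varepsilon>0$, such that*
$$
\mathbb E\log\Big(\varepsilon+\big|(I-D_TM_T)\cdots(I-D_1M_1)\big|_*\Big)<0.\tag{6}
$$

*Proof.* The adjugate of $\bar M$ is $\mathbf 1u'$ with $u\ne0$. Hence some principal minor of order $N-1$ is nonzero. There are finitely many zero patterns, so we can fix an agent $r$, an ordered partition $C_1,\dots,C_q$ of the other agents, and a $\nu$-event $\mathcal E$ of positive probability with the following property. On $\mathcal E$, the matrix $\bar M$ with row and column $r$ deleted is block lower triangular, with nonsingular irreducible diagonal blocks. By regularity, the samples have the same zero blocks.

Apply Proposition 1 to $C_1,\dots,C_q$ in turn, shrinking the event each time. This gives $\Psi_1,\dots,\Psi_q$ and a final event $\mathcal E^*$ of positive probability.

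Let $U_p=\mathbb R^{C_p\cup\dots\cup C_q}$ and $U_{q+1}=0$. On $\mathcal E^*$, every $C_p$-product fixes $U_{p+1}$ pointwise, and hence so does $\Psi_p$. Therefore $\Psi_pU_p\subset U_{p+1}$. The attainable matrix $\Psi=\Psi_q\cdots\Psi_1$ fixes $\mathbf 1$ and annihilates $U_1$ on $\mathcal E^*$, so $|\Psi|_*=0$ there.

Since $\log(1+x)\le\sqrt x$, for $\varepsilon\le1$ we get
$$
\mathbb E\log(\varepsilon+|\Psi|_*)\le\mathbb P(\mathcal E^*)\log\varepsilon+\mathbb E\|\Psi\|^{1/2}.
$$
Choose $\varepsilon$ so that the right side is negative. The inequality
$$
|\log(\varepsilon+x)-\log(\varepsilon+y)|\le(|x-y|/\varepsilon)^{1/2}
$$
shows that the expectation stays negative for a finite product close to $\Psi$. Fix a favorable value of the signs $s_t$ and relabel the exchangeable samples to obtain (6). ∎

## 4. Coordination with Time-Varying Communication Topology

### 4.1. Coordination without Dwell Time

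A *word* is a finite sequence $w=(D_0,\dots,D_{T-1})$ of diagonal matrices with entries in $[-1,1]$. Write
$$
\Phi_w(M)=(I-D_{T-1}M(T-1))\cdots(I-D_0M(0)).
$$

**Lemma 5.** *For every $\kappa\ge1$ there are a constant $K_\kappa$ and a random word $w$, of fixed length $T_\kappa$ and with finitely many values, such that*
$$
\mathbb E\max\{\log|\Phi_w(M)|_*,\,-K_\kappa\}\le-1\qquad\text{for all }M\in\mathscr M_\kappa.
$$

*Proof.* The functions $f_{w,\varepsilon}=\log(\varepsilon+|\Phi_w|_*)$ are continuous on the compact space $\mathscr M_\kappa$. We claim that some convex combination of them is negative everywhere.

Suppose not. Separate their convex hull from the open cone of negative functions. The Hahn–Banach and Riesz theorems give a probability measure $\mu$ on $\mathscr M_\kappa$ with
$$
\int f_{w,\varepsilon}\,d\mu\ge0\qquad\text{for all }w,\varepsilon.\tag{7}
$$
A word may begin with zeros, so every time shift of $\mu$ satisfies (7). Passing to a weak limit point of the averages of these shifts, we may assume that $\mu$ is shift invariant.

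By Birkhoff's theorem, the empirical distribution of $M(0),\dots,M(k)$ converges weakly to a law $\nu$ for $\mu$-almost every sequence. Dividing (A1)–(A3) by $|W|$ and taking limits shows that $\nu$ is regular.

Apply Proposition 2 to this random law, and let $f(M_1,\dots,M_T)$ be the integrand in (6). Inserting zeros between the gains and using (7) gives
$$
\int f\big(M(k_1),\dots,M(k_T)\big)\,d\mu\ge0\qquad\text{whenever }k_1<\dots<k_T.
$$
Take the Cesàro limit in $k_T$, then in $k_{T-1}$, and so on. Bounded convergence yields $\iint f\,d\nu^{\otimes T}d\mu\ge0$, which contradicts (6). This proves the claim.

The convex combination defines a random pair $(w,\varepsilon)$ with $\mathbb Ef_{w,\varepsilon}\le-c<0$ on $\mathscr M_\kappa$. Pad the words with zeros to a common length and concatenate $\lceil1/c\rceil$ independent copies. By submultiplicativity and shift invariance, $\log|\Phi_w|_*$ is then dominated by a uniformly bounded variable with mean at most $-1$. ∎

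We can now prove the main result.

**Theorem 1.** *For every $N\ge2$ there is a gain law with $|\varrho_i(k)|\le1$ such that, for all nonzero $\delta_1,\dots,\delta_N$ and every admissible network, system (1) achieves coordination almost surely. In particular, this holds for every jointly rooted network with nonnegative weights.*

*For each given $\kappa$, there is also a gain law under which the convergence is almost surely exponential whenever $\mathcal D\mathcal L(\cdot)\in\mathscr M_\kappa$.*

*Proof.* Concatenate independent words from Lemma 5, using the parameter $\kappa(j)$ for the $j$th word. Let $\kappa(j)$ increase to infinity so slowly that $T_{\kappa(j)}+K_{\kappa(j)}=O(j^{1/4})$.

Fix $M\in\mathscr M_{\kappa_0}$. Let $Y_j$ be the truncated logarithm in Lemma 5 for the $j$th word, evaluated on the corresponding shift of $M$. The $Y_j$ are independent and $|Y_j|=O(j^{1/4})$. Moreover $\mathbb EY_j\le-1$ once $\kappa(j)\ge\kappa_0$. Kolmogorov's strong law gives
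$$
\limsup_{J\to\infty}\frac1J\sum_{j\le J}Y_j\le-1\qquad\text{almost surely.}
$$

Within the $j$th word, disagreement grows by a factor of at most $(1+\kappa_0)^{O(j^{1/4})}$. Hence, almost surely, $|z(k)|_*\le e^{-j/2}|z(0)|_*$ throughout that word, for all large $j$ and all initial states. Since $\|z(k+1)-z(k)\|\le\kappa_0|z(k)|_*$, the increments are summable, and the limit is a multiple of $\mathbf 1$.

For the last statement, keep $\kappa(j)=\kappa$ fixed. ∎

The randomness in Theorem 1 cannot be traded for slow switching.

**Theorem 2.** *Let $N\ge2$ and $\tau\ge1$ be integers. For every deterministic gain sequence, there are $\delta_i\in\{-1,1\}$ and a jointly rooted network with nonnegative weights and dwell time $\tau$ on which coordination fails.*

*Proof.* Use the star rooted at agent 1, with $a_{21}(k)=a(k)$ and all other edge weights equal to $1$. Writing $\varrho=\varrho_2$ and $\zeta=z_2-z_1$, we have
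$$
\zeta(k+1)=\big(1-\delta_2\varrho(k)a(k)\big)\zeta(k).\tag{8}
$$
We construct weights $a^\pm$ for $\delta_2=\pm1$.

In each period of $3\tau$ steps, let $J$ be the last $2\tau$ steps. We take $a^\pm=b^\pm$ on a subinterval $S\subset J$ with $|S|\ge\tau$, and $a^\pm=0$ on the rest of the period. It suffices to choose $S$ and $b^\pm$, with $b^\pm$ in a compact subset of $(0,1]$ depending only on $\tau$, such that
$$
\prod_{k\in S}\big|(1-b^+\varrho(k))(1+b^-\varrho(k))\big|\ge1.\tag{9}
$$
Indeed, the two solutions of (8) starting from $1$ then cannot both tend to zero.

Let $p(b)=\prod_{k\in J}(1-b^2\varrho(k)^2)$. If $|p(b)|\ge1$ for some $b\in[1/2,1]$, take $S=J$ and $b^\pm=b$.

Otherwise, equivalence of norms on polynomials of degree at most $4\tau$ bounds the coefficient of $b^2$. Thus $H=\max_J|\varrho(k)|\le c_\tau$, where $c_\tau\ge1$ depends only on $\tau$. Each $\varrho(k)$ with $k\in J$ is the difference of two sums over allowed intervals. So some $S$ has $|\sum_S\varrho(k)|\ge H/2$.

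Put $b=1/(20\tau c_\tau)$. Take $(b^+,b^-)=(b,2b)$ if this sum is nonnegative, and $(2b,b)$ otherwise. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the logarithm of the product in (9) is at least $bH/2-10\tau b^2H^2\ge0$. ∎

### 4.2. Critical Dwell Time for Mean-Square Coordination

Divide time into epochs. The $n$th epoch has length $T_n=\lceil\log(n+2)\rceil$ and amplitude $\epsilon_n=T_n^{-3}$. In each epoch, each agent draws fresh independent fair signs $w_i(-2),\dots,w_i(T_n)$. At step $t=1,\dots,T_n$ of the epoch it uses
$$
\varrho_i=\epsilon_n\rho_i(t),\qquad \rho_i(t)=2w_i(t)-5w_i(t-1)+5w_i(t-2)-2w_i(t-3).\tag{10}
$$
This rule needs no labels, no shared randomness and no knowledge of $N$. The covariances of $\rho_i$ at lags $0,1,2,3$ are $58,-45,20,-4$. Its coefficients are chosen for the following inequality, proved in Appendix 6.4.

**Lemma 6.** *Let $y(t)$ be a finitely supported sequence, equal to $y_b$ on consecutive runs of lengths $p_b\ge2$. Let $\omega_b=45$ if $p_b=2$, and $\omega_b=70$ otherwise. Then*
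$$
\mathbb E\Big(\sum_t\rho_i(t)y(t)\Big)^2\le\sum_b\omega_by_b^2.
$$

**Theorem 3.** *Consider jointly rooted networks and nonzero $\delta_i$.*

*(i) If the weights are nonnegative and the dwell time is two, rule (10) achieves coordination almost surely, and*
$$
\mathbb E|z(k)|_*^2\le K\exp\big(-ck/\log^6(k+2)\big)\,|z(0)|_*^2.\tag{11}
$$
*The constants $K,c>0$ depend only on $N,B,\underline a,\bar a$ and on upper and lower bounds for $|\delta_i|$.*

*(ii) Suppose instead that, at each step, the weights of each agent are all nonnegative or all nonpositive. Suppose that, for each $i$, the nonzero values of $|l_{ii}(k)|$ are within a factor $\Lambda\ge1$ of one another. If the dwell time is at least $3+\Lambda$, the conclusions of (i) hold, with constants depending also on $\Lambda$.*

*(iii) With dwell time one, no gain law satisfies a uniform mean-square bound that tends to zero. This is so even for a fixed star with weights in $\{1,6\}$ and $\delta_i=\pm1$.*

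*Proof.* We prove (i) and (ii) together, in three steps. All implied constants depend only on the stated parameters.

**Step 1: one epoch.** Write $T=T_n$ and $\epsilon=\epsilon_n$. Condition on the state $z$ at the start of the epoch, and let $\Delta$ be its increment over the epoch. Put $y_i(t)=\sum_ja_{ij}(t)(z_j-z_i)$, with all weights set to zero outside the epoch.

Expand the product in (2) to second order. Different agents use independent signs and $\epsilon^3T^3=\epsilon^2$, so
$$
\begin{aligned}
\mathbb E\Delta_i&=\epsilon^2\delta_i^2\sum_t\big(45l_{ii}(t+1)-20l_{ii}(t+2)+4l_{ii}(t+3)\big)y_i(t)+O(\epsilon^2|z|_*),\\
\mathbb E\Delta_i\Delta_j&=1_{\{i=j\}}\,\epsilon^2\delta_i^2\,\mathbb E\Big(\sum_t\rho_i(t)y_i(t)\Big)^2+O(\epsilon^2|z|_*^2).
\end{aligned}
$$
If an epoch boundary cuts a run to less than the required dwell time, replace the weights on that piece by zero. This changes a bounded number of terms, so both formulas remain valid.

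Fix $i$. On its run $b$, let $p_b$ be the length, $a_{ij}^b$ the weights and $l_b$ the value of $l_{ii}$. Let $\tilde l_b$ be the value of $l_{ii}$ three steps after the last step of the run. The coefficients of $y_i(t)$ in the first formula sum over the run to
$$
\beta_b=\begin{cases}45\,l_b+9\,l_{b+1}+4\,\tilde l_b,&p_b=2,\\(29p_b-17)\,l_b+13\,l_{b+1}+4\,\tilde l_b,&p_b\ge3.\end{cases}
$$
Runs with $l_b=0$ have zero weights and contribute nothing. For all other runs,
$$
\beta_b/l_b\ge\max\{\omega_b,\,12p_b\}.
$$
In case (i), this holds because all degrees are nonnegative. In case (ii), it follows from $\beta_b/l_b\ge29p_b-17-17\Lambda\ge12p_b+34$ and $p_b\ge4$.

Define $q_{ij}=\epsilon^2\delta_i^2\sum_b\beta_ba_{ij}^b$. Since $a_{ij}^b$ has the sign of $l_b$,
$$
12\epsilon^2\delta_i^2\sum_ta_{ij}(t)^2\le q_{ij}=O(\epsilon^2T).\tag{12}
$$
On run $b$, the Cauchy–Schwarz inequality gives $y_i^2\le l_b\sum_ja_{ij}^b(z_j-z_i)^2$. Together with Lemma 6, this yields
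$$
\begin{aligned}
\mathbb E\Delta_i&=\sum_jq_{ij}(z_j-z_i)+O(\epsilon^2|z|_*),\\
\mathbb E\Delta_i^2&\le\sum_jq_{ij}(z_j-z_i)^2+O(\epsilon^2|z|_*^2).
\end{aligned}\tag{13}
$$

**Step 2: comparison with two walkers.** For large $n$, let $Q_n$ be the stochastic matrix with off-diagonal entries $q_{ij}$. Let $d_n$ have entries $\mathbb E(z_i-z_j)^2$ at the start of epoch $n$, and let $V_n$ be its largest entry. Use (13) and the identity
$$
2(z_i-z_j)(z_h-z_i)+(z_h-z_i)^2=(z_h-z_j)^2-(z_i-z_j)^2.
$$
Since $\epsilon_n^4T_n^2\le\epsilon_n^2$, we obtain
$$
(d_{n+1})_{ij}\le(Q_nd_nQ_n')_{ij}+O(\epsilon_n^2V_n)\quad(i\ne j),\qquad(d_{n+1})_{ii}=0.\tag{14}
$$
Apart from the error, this is the recursion for two independent walkers that move by the matrices $Q_n$ and are killed when they meet.

**Step 3: contraction.** Group the late epochs into consecutive stretches with $\sum\epsilon_n^2T_n\in[1,2]$. By (12) and the counting in Lemma 1, each late epoch has a spanning tree on which $q_{ij}\ge c_1\epsilon_n^2T_n$. One tree accounts for at least a fraction $N^{-N}$ of the sum over a stretch. Hence the product of the $Q_n$ over the stretch has entries at least $c_2>0$ on the diagonal and on that tree.

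Among $N^2$ consecutive stretches, some root occurs at least $N$ times. In the running product, the support of that root's column never shrinks, and it grows at each occurrence until it is full. So the final column has all entries at least $c_3=c_2^{N^2}$. The walkers therefore meet with probability at least $c_3^2$.

Over these stretches, $\sum\epsilon_n^2=O(1/T_n)\to0$. Thus (14) multiplies $V_n$ by at most $1-c_3^2+o(1)$. Up to time $k$, the sum $\sum\epsilon_n^2T_n$ has order $k/\log^6k$. Growth within an epoch is uniformly bounded, so (11) follows. Finally, $\sum_k\mathbb E|z(k)|_*<\infty$ gives almost sure coordination as in Theorem 1.

**Proof of (iii).** In (8), draw the $a(k)$ independently, equal to $1$ with probability $6/7$ and to $6$ otherwise. For every real $\varrho$,
$$
\mathbb E(1-\varrho a)^2\;\mathbb E(1+\varrho a)^2=(1+6\varrho^2)^2-\tfrac{576}{49}\varrho^2\ge1.
$$
Take $\zeta(0)=1$ and condition on the gains. The two values of $\mathbb E\zeta(k)^2$ for $\delta_2=\pm1$ have product at least one, and hence average at least one. Now average over the gains. For every $k$, some fixed sign and weight sequence give $\mathbb E\zeta(k)^2\ge1$. ∎

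### 4.3. Further Discussion

For a fixed topology, (A1) is necessary, since otherwise (2) has an equilibrium outside $\mathbb R\mathbf 1$. Condition (A3) cannot be dropped from Theorem 1 either.

**Example 2.** Let $N=3$. At even steps, let the only nonzero weights be $a_{12}=1$ and $a_{13}=-1$. At odd steps, let them be $a_{21}=1$ and $a_{23}=-1$. Conditions (A1) and (A2) hold. However, every factor in (2) is unipotent, so the induced map on $\mathbb R^3/\mathbb R\mathbf 1$ has determinant one. No gains achieve coordination. ◆

We do not know how far (A2) can be weakened.

**Remark 1.** For $\delta_i=\pm1$, nonnegative weights and the matched gains $\varrho_i=\epsilon\delta_i$, system (1) is a discrete-time, structurally balanced Altafini model [5]. Theorems 1 and 3 give a limit with the same bipartite pattern from gains that do not depend on the partition. The limiting value is random and need not lie in the initial range. ◆

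## 5. Conclusion

Weighted gains can be chosen without knowing the signs or the topology. One random open-loop sequence coordinates every admissible network of a given size almost surely, with no dwell time, whereas deterministic sequences fail under every dwell time. For uniform mean-square convergence on nonnegative jointly rooted networks, the exact requirement is a dwell time of two steps. Explicit rates for Theorem 1, and the removal of its shared randomness, remain open.

## 6. Appendices

### 6.1. Proof of Lemma 2

Let $\tilde\Phi$ and $\tilde\Psi$ be $C$-products approximating $\Phi$ and $\Psi$ on disjoint sets of samples. Conditional independence gives
$$
\mathbb E\|\Phi\Psi-\tilde\Phi\tilde\Psi\|^{1/2}\le K_\Psi\,\mathbb E\|\Phi-\tilde\Phi\|^{1/2}+K_{\tilde\Phi}\,\mathbb E\|\Psi-\tilde\Psi\|^{1/2},
$$
where $K_\Psi=\operatorname{ess\,sup}\mathbb E_\nu\|\Psi\|^{1/2}$. Choosing $\tilde\Phi$ first and $\tilde\Psi$ second proves the first claim.

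For real $u$, the product $\prod_{t=1}^p\big(I+\tfrac up e_ie_i'M_t\big)$ has conditional mean $(I+uX_i/p)^p$. Changing one sample changes it by $O(1/p)$, so its conditional variance is $O(1/p)$. Hence $e^{uX_i}$ is attainable.

Consider the bounded functions $Y$ of $\nu$ for which $e^{uY}$ is attainable for all real $u$. This set is closed under scalar multiples and bounded almost sure limits. It is closed under sums and brackets because
$$
\big(e^{Y/p}e^{Z/p}\big)^p\to e^{Y+Z},\qquad\big(e^{Y/p}e^{Z/p}e^{-Y/p}e^{-Z/p}\big)^{p^2}\to e^{[Y,Z]}
$$
uniformly on bounded sets. It therefore contains $\mathfrak g$. ∎

### 6.2. Proof of Lemma 3

Let $\sigma=1/(2\kappa)$. Then
$$
(I+\sigma s_1e_1\ell_1)\cdots(I+\sigma s_te_1\ell_t)=I+e_1v_t,
$$
where
$$
v_t=\sum_{u\le t}\sigma s_u\pi_{u-1}\ell_u,\qquad\pi_t=1+v_te_1=\prod_{u\le t}(1+\sigma s_u\ell_ue_1).
$$
Condition on $\nu$. Both sequences are martingales, and $\pi_t$ is positive with mean one.

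For $\lambda\ge1$, let $\theta$ be the first time at which $\pi_t>\lambda$. Then $\mathbb P_\nu(\theta<\infty)\le1/\lambda$ and $\pi_{t\wedge\theta}\le2\lambda$. Orthogonality of increments and regularity give
$$
\mathbb E_\nu\|v_{t\wedge\theta}\|^2\le\kappa\,\mathbb E_\nu(\pi_{t\wedge\theta}-1)^2\le2\kappa\lambda.
$$
Thus each stopped martingale converges, and so $v_t$ converges almost surely to some $v$. Doob's inequality gives
$$
\mathbb P_\nu\big(\sup_t\|v_t\|>\lambda\big)\le(1+2\kappa)/\lambda.
$$
Consequently $\mathbb E_\nu\sup_t\|v_t\|^{1/2}$ is bounded uniformly in $\nu$. By dominated convergence, $P=I+e_1v$ is attainable.

If $\alpha\ne0$, the ratios $\pi_t/\pi_{t-1}$ are independent, identically distributed and not identically one. The finite limit of $\pi_t$ must then be zero, which gives $Pe_1=0$. If $\alpha=0$, every $\ell_t$ vanishes. ∎

### 6.3. Proof of Lemma 4

**Step 1: splitting along agent 1.** Choose $\gamma>0$ such that $\Gamma=\{|\alpha|\ge\gamma\}$ meets $\mathcal E$ with positive probability. Define $\vartheta Y=Y$ where $\alpha\ge0$, and $\vartheta Y=-Y'$ where $\alpha<0$. This involution preserves brackets, so $\mathfrak h=\vartheta\mathfrak g$ is a Lie algebra closed under bounded limits.

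Where $\alpha=0$, we have $X_1=0$. Elsewhere $\vartheta X_1=|\alpha|\Pi$, where $\Pi=c_1r_1$, $r_1c_1=1$ and
$$
(c_1,r_1)=(e_1,\bar\ell/\alpha)\ \text{ if }\alpha>0,\qquad(c_1,r_1)=(\bar\ell'/\alpha,e_1')\ \text{ if }\alpha<0.
$$
For a polynomial $p$ with $p(0)=0$ and $Y\in\mathfrak h$,
$$
p(\operatorname{ad}\vartheta X_1)Y=p(|\alpha|)\,\Pi Y(I-\Pi)+p(-|\alpha|)\,(I-\Pi)Y\Pi.
$$
Take $p(x)=x^2q(x)$, with polynomials $q$ converging boundedly and pointwise to $x^{-2}1_{\{\pm x\ge\gamma\}}$ on $[-\kappa,\kappa]$. Since $\alpha\Pi$ is bounded, the resulting limits are bounded limits. Hence $1_\Gamma\Pi Y(I-\Pi)$ and $1_\Gamma(I-\Pi)Y\Pi$ belong to $\mathfrak h$.

Among row and column functions vanishing off $\Gamma$, define
$$
\mathcal R=\{r:\ rc_1=0,\ c_1r\in\mathfrak h\},\qquad\mathcal V=\{c:\ r_1c=0,\ cr_1\in\mathfrak h\}.
$$
These vector spaces are closed under bounded limits. For $Y\in\mathfrak h$, they contain $1_\Gamma r_1Y(I-\Pi)$ and $1_\Gamma(I-\Pi)Yc_1$, respectively.

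**Step 2: scalar multipliers.** Take $r\in\mathcal R$ and $c\in\mathcal V$. Put $s=rc$, $K=sI+cr$ and $H=[cr_1,c_1r]=cr-s\Pi$. For $\tilde c\in\mathcal V$ and $\tilde r\in\mathcal R$,
$$
[H,\tilde cr_1]=(K\tilde c)r_1,\qquad[c_1\tilde r,H]=c_1(\tilde rK).
$$
Thus $K\mathcal V\subset\mathcal V$ and $\mathcal RK\subset\mathcal R$. Since $Kc=2sc$, we have $\varphi(s)c\in\mathcal V$ for all polynomials $\varphi$, and hence for all bounded Borel functions $\varphi$.

Let $S$ be a Borel set bounded away from zero, and replace $c$ by $\hat c=1_S(s)s^{-1}c$. The corresponding matrix $\hat K=1_S(s)I+\hat cr$ satisfies
$$
3\hat K-\hat K^2=2\cdot1_S(s)I.
$$
So multiplication by $1_S(s)$ preserves both $\mathcal R$ and $\mathcal V$. The scalar functions with this property form a unital algebra closed under bounded limits. By the monotone class theorem, it contains every bounded Borel function of finitely many pairings $rc$.

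**Step 3: full rank.** Fix a law in $\mathcal E\cap\Gamma$. Let $\mathfrak l$ be the matrix Lie algebra generated by the restrictions of the $X_i$, $i\in C$, to $\mathbb R^C$.

This algebra acts irreducibly. Indeed, a nonzero invariant subspace contains some $e_i$, because $\bar M_{CC}$ is nonsingular. It then contains every $e_j$ with $j\in C$ and $\bar m_{ji}\ne0$, and so it is all of $\mathbb R^C$.

As in Step 1, $\mathfrak l$ contains $\Pi$ and $(I-\Pi)Y\Pi$ for each $Y\in\mathfrak l$. It therefore contains $Y\Pi$. For $x=Ye_1$ and $Z\in\mathfrak l$,
$$
Zx=[Z,Y\Pi]e_1+(r_1Ze_1)x\in\mathfrak le_1.
$$
Hence $\mathfrak le_1$ is invariant and equals $\mathbb R^C$. Dually, $r_1\mathfrak l$ is the whole dual space.

Since $I-\Pi$ has rank $n-1$ on $\mathbb R^C$, there are Lie monomials $Y_a,Z_b$ in the $\vartheta X_i$, for $2\le a,b\le n$, such that
$$
r_a=1_\Gamma r_1Y_a(I-\Pi),\qquad c_b=1_\Gamma(I-\Pi)Z_bc_1
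$$
have a nonsingular pairing matrix $G=[r_ac_b]$ at the fixed law. There are countably many choices of monomials. So, for one choice and some $\gamma_1>0$, the event $\Omega=\{|\det G|\ge\gamma_1\}\subset\Gamma$ meets $\mathcal E$ with positive probability.

**Step 4: normalization.** By Step 2, we may replace $r_a$ by $1_\Omega r_a$ and $c_b$ by $1_\Omega\sum_ac_a(G^{-1})_{ab}$. Let $\hat F$ have columns $c_1,\dots,c_n$, and let $\hat R$ have rows $r_1,\dots,r_n$. Then $\hat R\hat F=I$ on $\Omega$.

The matrix units $e_1e_a'$ and $e_ae_1'$, for $a\ge2$, generate the Lie algebra of all traceless matrices. Hence $1_\Omega\hat FY\hat R\in\mathfrak h$ for every constant traceless $Y$.

Put $(F,R)=(\hat F,\hat R)$ on $\Omega_+$, $(F,R)=(\hat R',\hat F')$ on $\Omega_-$, and zero elsewhere. Applying $\vartheta$ shows that $\mathfrak g$ contains the function equal to $FYR$ on $\Omega_+$, to $-FY'R$ on $\Omega_-$, and to zero elsewhere. These matrices have range in $\mathbb R^C$, so $F\mathbb R^n=\mathbb R^C$ on $\Omega$. The other identities in (3) hold by construction.

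Finally, every real matrix of determinant one is a product of exponentials of traceless matrices. Lemma 2 therefore shows that $[g]$ is attainable. ∎

## References

[1] W. Zhang, Coordination on time-varying antagonistic networks, arXiv preprint, August 2021.

[2] A. Jadbabaie, J. Lin and A. S. Morse, Coordination of groups of mobile autonomous agents using nearest neighbor rules, *IEEE Trans. Automat. Control* 48 (2003).

[3] W. Ren and R. W. Beard, Consensus seeking in multiagent systems under dynamically changing interaction topologies, *IEEE Trans. Automat. Control* 50 (2005).

[4] L. Moreau, Stability of multiagent systems with time-dependent communication links, *IEEE Trans. Automat. Control* 50 (2005).

[5] C. Altafini, Consensus problems on networks with antagonistic interactions, *IEEE Trans. Automat. Control* 58 (2013).

[6] S. Roy, Scaled consensus, *Automatica* 51 (2015).

[7] M. E. Fisher and A. T. Fuller, On the stabilization of matrices and the convergence of linear iterative processes, *Proc. Cambridge Philos. Soc.* 54 (1958).

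[8] R. D. Nussbaum, Some remarks on a conjecture in parameter adaptive control, *Systems Control Lett.* 3 (1983).

[9] Q. Wang, H. E. Psillakis and C. Sun, Cooperative control of multiple agents with unknown high-frequency gain signs under unbalanced and switching topologies, arXiv:1805.02932.

[10] Q. Wang, Y. Zheng and C. Sun, Adaptive consensus control for nonlinear multi-agent systems with unknown control directions, *Proc. 38th Chinese Control Conference* (2019), 5871–5874.

[11] D. Zelazo and M. Bürger, On the robustness of uncertain consensus networks, arXiv:1408.4471.

[12] A. Fontan, L. Wang, Y. Hong, G. Shi and C. Altafini, Multi-agent consensus over time-invariant and time-varying signed digraphs via eventual positivity, arXiv:2203.04215.

[13] P. P. Khargonekar, K. Poolla and A. Tannenbaum, Robust control of linear time-invariant plants using periodic compensation, *IEEE Trans. Automat. Control* 30 (1985).

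[14] H. Shugart and J. M. Altschuler, Negative stepsizes make gradient-descent-ascent converge, arXiv:2505.01423.

[15] J.-S. Li and N. Khaneja, Ensemble control of Bloch equations, *IEEE Trans. Automat. Control* 54 (2009).

[16] A. Agrachev, Y. Baryshnikov and A. Sarychev, Ensemble controllability by Lie algebraic methods, *ESAIM Control Optim. Calc. Var.* 22 (2016).

[17] L. Arnold, H. Crauel and V. Wihstutz, Stabilization of linear systems by noise, *SIAM J. Control Optim.* 21 (1983).

[18] A. C. Yao, Probabilistic computations: toward a unified measure of complexity, *Proc. 18th IEEE Symposium on Foundations of Computer Science* (1977).

[19] R. A. Holley and T. M. Liggett, Ergodic theorems for weakly interacting infinite systems and the voter model, *Ann. Probab.* 3 (1975).
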